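# Sentinel based Accelerated Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional estimation problems often have far more variables $p$ than samples $n$. Their sample complexity depends only weakly on $p$, and one would like the same of their running time, apart from the cost of reading the data. We show that this is possible for every design matrix, at an accelerated rate. For a smooth convex loss of a linear model, with an $\ell_1$ penalty or nonnegativity constraints, we find an $\epsilon$-optimal solution in expected time $(np+n^{3/2}\sqrt K)\,(npK)^{o(1)}$. Here $K=\kappa_1R^2/\epsilon$, where $\kappa_1$ is the coordinate-wise Lipschitz constant of the gradient and $R$ bounds the $\ell_1$ norm of a solution. The method updates only a small, changing random sample of coordinates, and monitors the others with a sketch. As a consequence, an $n\times p$ zero-sum game with $n\le p$ can be solved to accuracy $\epsilon$ in time $np+n^{3/2}/\epsilon$, up to the same subpolynomial factor. This is the input size plus the best known first-order bound for an $n\times n$ game.

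## 1 Introduction

Many optimization problems in machine learning are wide: the design matrix has $n$ rows and $p\gg n$ columns. When the solution is sparse, the extra columns are nearly free statistically. They are not free computationally, since standard first-order methods pay for all of them on every pass. Reading the matrix once is unavoidable. *Must any of the remaining work grow with $p$?*

Dhillon, Ravikumar and Tewari [9] approached this question through greedy coordinate descent. They aimed for $O(K)$ steps regardless of $p$, and proposed to carry out each step by approximate nearest neighbor search. Later work refined the analysis of greedy selection [17], extended the search to composite objectives [13], and added momentum [15]. The search remains the bottleneck. Its exponent tends to one as the accuracy improves, and for worst-case queries this is conditionally unavoidable [18]. Accelerated randomized methods avoid the search, but their accuracy-dependent cost is polynomial in $p$ [2, 10]. The same holds for the fastest first-order methods for matrix games [6, 7].

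In this paper we remove that dependence, up to a subpolynomial factor. Our method takes about $\sqrt{nK}$ coordinate steps of cost about $n$ each, and all its remaining work costs about $np$. It needs no incoherence or restricted eigenvalue condition, and it solves no linear systems. For zero-sum games it runs in almost linear time whenever $\epsilon\ge n/p$.

The method rests on three observations. First, an accelerated coordinate method may attach a temporary momentum variable to any coordinate and later discard it at no cost. Doing so at every time scale limits how much the accumulated gradient of that coordinate can oscillate. Second, a random sample of about $n$ columns, which we call *sentinels*, bounds the truncated oscillation of all columns along *every* trajectory. Third, if sentinels are drawn from columns that have recently moved, at a hierarchy of time scales, then no column moves often. This last bound both pays for the data structure and proves convergence.

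Several ingredients are borrowed. The coordinate step has the form used by Fercoq and Richtárik [10]. Detecting changes with sketches over dyadic time windows comes from interior point methods [4, 5]; a sketch tree for sampling also appears in [19]. Carmon et al. [6], the closest earlier work, brought such data structures to first-order methods and used rejection sampling to keep the queries oblivious. Controlling many constraints through a sample goes back to Haussler and Welzl [12] and Clarkson [8], and our hierarchy of samples resembles the logarithmic method [3].

Our results are theoretical. They assume exact real arithmetic, and the subpolynomial factor is too large for practical use. They leave open whether (a) this factor can be made polylogarithmic, and (b) the term $np$ can be replaced by the number of nonzero entries.

## 2 Setup and Notation

We first treat smooth objectives over the nonnegative orthant, and reduce non-smooth objectives to this case in Section 6. Let $X\in\mathbb R^{n\times p}$ have columns $x_1,\dots,x_p$. Let $\phi:\mathbb R^n\to\mathbb R$ be convex and differentiable, with value and gradient computable in $O(n)$ time. We consider
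$$\min_{w\ge0}\ \mathcal L(w),\qquad \mathcal L(w)=\phi(Xw).\tag{1}$$

**Assumption A1.** For a known $\kappa_1>0$ and all $v,w\in\mathbb R^p$, $\ \|\nabla\mathcal L(w)-\nabla\mathcal L(v)\|_\infty\le\kappa_1\|w-v\|_1$.

**Assumption A2.** Problem (1) has a solution $w^*$ with $\|w^*\|_1\le R$, for a known $R>0$.

For an $s$-sparse solution with entries at most $B$, as in [9], we may take $R=sB$. We write $\mathcal L^*=\mathcal L(w^*)$ and $K=\kappa_1R^2/\epsilon$, and assume $K\ge2$. The notation $\widehat O$ hides a factor $\exp(O(\sqrt{\log Z\log\log Z}))=Z^{o(1)}$, where $Z=16npK$. Arithmetic, elementary functions and random draws have unit cost.

After rescaling we may assume $R=1$. Assumption A1 gives
$$\mathcal L(u)\le\mathcal L(v)+\langle\nabla\mathcal L(v),u-v\rangle+\tfrac{\kappa_1}2\|u-v\|_1^2.\tag{2}$$
Optimality gives $\nabla\mathcal L(w^*)\ge0$ and $\langle\nabla\mathcal L(w^*),w^*\rangle=0$, so $\mathcal L(0)-\mathcal L^*\le\kappa_1/2$. The function $\mathcal L-\langle\nabla\mathcal L(w^*),\cdot\rangle$ is minimized over $\mathbb R^p$ at $w^*$. Applying (2) to it along one coordinate gives
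$$\|\nabla\mathcal L(v)-\nabla\mathcal L(w^*)\|_\infty^2\le2\kappa_1(\mathcal L(v)-\mathcal L^*)\qquad(v\ge0).\tag{3}$$
Finally, if $\nabla_j\mathcal L(0)>\kappa_1$, then $\nabla_j\mathcal L(w^*)>0$ and so $w_j^*=0$. We delete such columns at the outset. The remaining ones satisfy $\nabla_j\mathcal L(w^*)\le2\kappa_1$.

### 2.1 Coordinate Descent with Springs

The method runs in phases. A phase starts from $w^0\ge0$ with $\mathcal L(w^0)-\mathcal L^*\le\epsilon$, and tries to halve this bound. Until Section 5, $\epsilon$ and $K=\kappa_1/\epsilon$ refer to a single phase. Given positive integers $H$, $m$ and $N\ge2m$, fixed in Section 3, let
$$c=\frac{16H}m,\quad T=\big\lceil64N\sqrt{2cHK}\,\big\rceil,\quad A_0=\frac H\epsilon,\quad a=\frac{64A_0}T,\quad A_t=A_0+at.$$
These choices ensure that
$$\frac{\kappa_1a^2}{A_0}\le\frac1{2cN^2}\le\frac1{128H}.\tag{4}$$

A *window* is a dyadic interval of steps $W=(i2^k,(i+1)2^k]\subseteq(0,T]$. For a quantity indexed by time, $\Delta_W$ denotes its value at the right endpoint of $W$ minus its value at the left endpoint.

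A *spring* consists of a column $j$, a window $W$, and a value $z\ge0$ that starts at zero. It is alive during the steps of $W$, and it is created before the first of them. Several springs may share a column and a window. Live springs occupy distinct slots of an array of length $N$, which is never more than half full.

---
**Algorithm 1** One Phase of Coordinate Descent with Springs

Initialize $\Theta^0=0\in\mathbb R^n$. For $t=1,\dots,T$:

1. Let $\bar z$ be the sum of $z\,e_j$ over the live springs. Set
$$v^t=\frac{A_{t-1}w^{t-1}+a\bar z}{A_t},\qquad\Theta^t=\Theta^{t-1}-a\nabla\phi(Xv^t).$$
2. Pick a uniformly random slot. If it is empty, set $d_t=0$ and $w^t=v^t$. If it holds a spring with column $j$ and value $z$, set
$$d_t=\max\{-acN\,\nabla_j\mathcal L(v^t),\,-z\},\qquad z\leftarrow z+d_t,\qquad w^t=v^t+\frac{aNd_t}{A_t}e_j.$$
3. Flag columns and draw sentinels as in Section 3. Remove the springs whose windows have ended, and create those whose windows begin with step $t+1$.

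---

Let $\theta^t=X^\top\Theta^t=-a\sum_{k\le t}\nabla\mathcal L(v^k)$. We do not store this vector, but any one entry can be computed in $O(n)$ time. Define
$$\Gamma_t=A_t\mathcal L(w^t)-A_0\mathcal L(w^0)-a\sum_{k\le t}\big[\mathcal L(v^k)-\langle\nabla\mathcal L(v^k),v^k\rangle\big],$$
$$\Phi_t=\Gamma_t+\frac1{2c}\sum_{\text{springs}}z^2+\frac1{4c}\sum_{k\le t}d_k^2,$$
where a removed spring contributes its final value. Let $\mathcal M_t\le\mathcal L$ be the average of the tangent planes of $\mathcal L$ at $v^1,\dots,v^t$. Then, for every $u$,
$$A_t\mathcal L(w^t)=\Gamma_t+A_0\mathcal L(w^0)+at\,\mathcal M_t(u)+\langle\theta^t,u\rangle.\tag{5}$$
So the phase succeeds if $\Gamma_T$ and $\max_j\theta^T_j$ are small.

Let $\mathcal E_t$ be the sum of $(\Delta_W\theta_j)_+^2$ over all springs $(j,W)$ whose windows end by step $t$. The next lemma controls this quantity however the springs are chosen (proof in the Supplementary Material).

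**Lemma 1.** The iterates of Algorithm 1 satisfy the following.

- (a) $v^t,w^t\ge0$, and $0\le A_t(\mathcal L(w^t)-\mathcal L^*)\le\Gamma_t+H+\langle\theta^t,w^*\rangle$.
- (b) $\Phi_t$ is a supermartingale with $\Phi_0=0$.
- (c) $\mathbb E\,\mathcal E_\tau\le(8/c)\,\mathbb E[-\Gamma_\tau]$ for every stopping time $\tau\le T$.
- (d) If $\Phi_{t-1}\le16H$ and $\max_j\theta^{t-1}_j\le H$, then $-576HK/T\le\theta_j^t-\theta_j^{t-1}\le1$ for all $j$.

## 3 Flags and Sentinels

In this section we choose the springs so that all $p$ entries of $\theta^t$ stay below $H$. Set
$$\ell=\lceil C_0\log_2(npK)\rceil,\quad h=\big\lceil\sqrt{\ell/\log_2\ell}\,\big\rceil,\quad b=\lceil2^{\ell/h}\rceil,\quad m=\big\lceil8b\,(2n\ln(4p+1)+\ln b)\big\rceil,$$
$$\Lambda=16\ell\,(2C_1\ell^7)^h,\qquad H=3\ell\Lambda,\qquad N=2\ell^2hbm.$$
Here $C_1$ is the absolute integer constant of Lemma 6. The numbers $b,\Lambda,H$ are $2^{O(\sqrt{\ell\log\ell})}$, so $N=\widehat O(n)$ and $T=\widehat O(\sqrt{nK})$. We take the absolute constant $C_0$ large enough that
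$$\max\{T,\ 2p,\ 600HK\}<2^\ell.\tag{6}$$
Windows then have at most $\ell$ different lengths, and every interval of steps is a disjoint union of at most $2\ell$ windows.

### 3.1 Flags

For each column we store an estimate $\bar\theta_j$ and a record $M_j$, both initially zero. Its *scale* is $\sigma_j=1+M_j-\bar\theta_j\ge1$. In step $t$, each column is *flagged* independently with probability $\min\{1,\rho_j\}$, where
$$\rho_j=\frac{16\ell^2}{\sigma_j^2}\sum_{W\text{ ending at }t}(\Delta_W\theta_j)^2.\tag{7}$$
For a flagged column we set $\bar\theta_j\leftarrow\theta_j^t$ and $M_j\leftarrow\max\{M_j,\theta_j^t\}$. Section 4 shows how to do this without visiting every column.

**Lemma 2.** After every step, $|\theta_j^t-\bar\theta_j|\le\sigma_j/2$, and hence $\theta_j^t\le M_j+1/2$.

*Proof.* Split the time since the last flag of $j$, or since time zero, into at most $2\ell$ windows. None of them produced a flag, so each has $|\Delta_W\theta_j|<\sigma_j/(4\ell)$. For the second claim, $\bar\theta_j+\sigma_j/2=(1+M_j+\bar\theta_j)/2$. □

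Number the flags of each column $1,2,\dots$. Those numbered $i\Lambda+1,\dots,(i+1)\Lambda$ belong to *class* $i$, for $i\ge0$. Class $i$ admits at most $p/2^i$ columns, in order of arrival. If a flagged column cannot be admitted, the class *overflows*. That flag then belongs to no class, and the phase is abandoned at the end of the step.

Class 0 never overflows, and at most $\ell$ classes have members. Before an overflow, each column therefore has at most $\ell\Lambda$ flags. A phase has at most $(2\Lambda+1)p$ flags in total.

Let $\tau$ be the first step at which a class overflows or $\Phi_t>16H$, with $\tau=T$ if there is none.

**Lemma 3.** For all $t\le\tau$ and all $j$, $\ -576HK\le\theta_j^t\le H$. Moreover, $\mathbb E\,\mathcal E_\tau\le m$ and $\Pr[\Phi_\tau>16H]\le1/9$.

*Proof.* Suppose the bounds hold before step $t\le\tau$. Then Lemma 1(d) applies to steps $1,\dots,t$, which gives the lower bound. Together with Lemma 2, it shows that each flag raises $M_j$ by at most $3/2$. Hence $\theta_j^t\le\frac32\ell\Lambda+\frac32\le H$.

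Lemma 1(a) now gives $\Phi_t\ge\Gamma_t\ge-2H$ for $t\le\tau$. So $\mathbb E\,\mathcal E_\tau\le16H/c=m$ by Lemma 1(c). The last claim is Markov's inequality for $\Phi_\tau+2H\ge0$, whose mean is at most $2H$. □

### 3.2 Sentinels

It remains to prevent overflows. For $g=0,\dots,h$, cut $(0,T]$ into consecutive *blocks* of $b^g$ steps, the last possibly shorter. The blocks form a tree of height $h$ in which each block has at most $b$ children. The root is $(0,T]$ and the leaves are single steps.

Fix a class $i$ and a block $J$ with parent $I$. Let $V_J$ be the set of columns whose first class-$i$ flag within $I$ occurs in $J$. When $J$ ends, if $V_J$ is nonempty, we draw $m$ independent uniform elements of $V_J$. These are the *sentinels* of $(i,J)$. Each sentinel receives one spring for every window contained in the remaining part of $I$.

These are all the springs. At any time there are at most $\ell hbm$ sentinels in service, each with at most $\ell$ live springs. So at most $N/2$ springs are alive, as required.

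The trajectory $\Theta^t$ depends on the sentinels, and takes far more than $n$ parameters to describe. Nevertheless the sentinels represent the whole of $V_J$ in the following sense.

**Lemma 4.** Fix a nonempty $V\subseteq[p]$ and numbers $M_j^\circ$ for $j\in V$. Let $j_1,\dots,j_m$ be independent and uniform in $V$. With probability at least $1-1/b$, the following holds for every $\Theta\in\mathbb R^n$ and every finite list $g_1,g_2,\ldots\in\mathbb R^n$. Writing
$$\xi_j=\min\Big\{1,\ \frac{\sum_k\langle x_j,g_k\rangle^2}{\big(1+(M_j^\circ-\langle x_j,\Theta\rangle)_+\big)^2}\Big\},$$
we have
$$\frac1{|V|}\sum_{j\in V}\xi_j\le\frac8m\sum_{k=1}^m\xi_{j_k}+\frac4b.$$

The additive error does not grow with the length of the list, so one application covers an entire block.

Springs penalize only increases of $\theta_j$, whereas flags also respond to decreases. The next lemma bridges this gap. A path that keeps falling must either rise again or move to a coarser scale.

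**Lemma 5.** Let $y^0,\dots,y^{t_1}$ be real numbers, with $0\le t_0\le t_1\le T$. For a number $M$, let $\sigma(y)=1+(M-y)_+$. Suppose that $y^{t_0}\le M+1/2$ and that $\sigma(y^t)\le2^\ell$ for $t_0\le t\le t_1$. Then for any disjoint intervals $J=(t_J,t_J']\subseteq(t_0,t_1]$,
$$\sum_J\min\Big\{1,\ \sum_{W\text{ ending in }J}\frac{(\Delta_Wy)^2}{\sigma(y^{t_J})^2}\Big\}\le C_2\,\ell^5\Big(1+\sum_{W\subseteq(t_0,t_1]}(\Delta_Wy)_+^2\Big),$$
where $C_2$ is an absolute constant.

Together these lemmas show that a column flagged in one block is flagged, on average, in only $O(\ell^7)$ of the later sibling blocks, however large $b$ is. Applying this at each height gives our main estimate.

**Lemma 6.** There is an absolute constant $C_1$ such that, for each class $i$, the expected number of class-$i$ flags up to step $\tau$ is at most $(2C_1\ell^7)^h\,p/2^i$.

## 4 A Tailored Data Structure

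We now generate the flags. Place the columns at the leaves of a balanced binary tree, which has depth at most $\ell$. Draw independent random signs $\varepsilon_{kj}$ for $k\le q=O(\ell^3)$ and $j\le p$. Each node $u$ stores the $q$ vectors
$$y_{uk}=\sum_{j\text{ below }u}\varepsilon_{kj}\,x_j/\sigma_j.$$
Let $\rho(u)$ be the sum of the quantities (7) over the leaves below $u$. We estimate it in time $n\ell^{O(1)}$ by
$$\hat\rho(u)=\frac{16\ell^2}q\sum_{W\text{ ending at }t}\ \sum_{k\le q}\langle y_{uk},\Delta_W\Theta\rangle^2.$$
Call a step *accurate* if $|\hat\rho(u)-\rho(u)|\le\rho(u)/(4\ell)$ for all nodes $u$.

---
**Algorithm 2** Flagging, started at the root

- If $u$ is a leaf $j$, compute $\rho_j$ exactly and flag $j$ with probability $\min\{1,\rho_j\}$.
- Otherwise, if $\hat\rho(u)\ge1/4$, recurse on both children.
- Otherwise, if $\hat\rho(u)>0$, start a Poisson number of independent walks from $u$, with mean 2. Each walk moves to a child with probability proportional to $\hat\rho$. On reaching a leaf $j$ along a path of probability $\pi_j$, it flags $j$ with probability $\min\{1,-\ln(1-\min\{\rho_j,\frac12\})/(2\pi_j)\}$.

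Afterwards, update the stored vectors along the path to each flagged leaf.

---

**Lemma 7.** The tree is built in time $np\,\ell^{O(1)}$. In an accurate step, Algorithm 2 flags the columns independently with probabilities exactly $\min\{1,\rho_j\}$. Its expected time in such a step is $n\ell^{O(1)}(1+\sum_j\min\{1,\rho_j\})$. Moreover, a phase using Algorithm 2 can be coupled with the phase of Section 3 so that, with probability at least $9/10$, all steps are accurate and the two phases coincide.

## 5 Overall Time Complexity

We can now combine the descent method with the data structure.

**Theorem 8.** Under Assumptions A1 and A2, a randomized algorithm returns $w\ge0$ with $\mathcal L(w)\le\mathcal L^*+\epsilon$ in expected time
$$\widehat O\Big(np+n^{3/2}\sqrt{\kappa_1R^2/\epsilon}\Big).$$
The output is always correct. The algorithm also returns an average of tangent planes of $\phi$, whose composition $\mathcal M$ with $X$ satisfies $\mathcal L(w)\le\mathcal M(u)+\epsilon$. This holds for every $u\ge0$ with $\|u\|_1\le R$ that is supported on the undeleted columns.

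*Proof.* Take $R=1$. We *accept* a completed phase if $\Gamma_T\le16H$ and $\max_j\theta_j^T\le H$. This test takes $O(np)$ time.

*An accepted phase halves the error.* We have $A_0(\mathcal L(w^0)-\mathcal L(w^T))\le A_0\epsilon=H$. For $u\ge0$ with $\|u\|_1\le1$, identity (5) then gives
$$\mathcal L(w^T)-\mathcal M_T(u)\le\frac{16H+H+H}{aT}=\frac{18}{64}\,\epsilon<\frac\epsilon2.$$
Taking $u=w^*$ bounds the new error by $\epsilon/2$.

*A phase is likely to be accepted.* Consider the phase of Section 3. If class $i+1$ overflows by step $\tau$, then more than $p/2^{i+1}$ columns have $\Lambda$ flags of class $i$. By Lemma 6 and Markov's inequality, this has probability at most $2(2C_1\ell^7)^h/\Lambda=1/(8\ell)$. So some class overflows by step $\tau$ with probability at most $1/8$. If none does and $\Phi_\tau\le16H$, then $\tau=T$ and the phase is accepted, by Lemma 3.

*A phase is fast.* We maintain $A_tw^t$, $Xw^t$, $X\bar z$ and $\Gamma_t$. Apart from flagging, a step costs $O(n+N)$, plus $O(n)$ for each removed spring with nonzero value. There are at most $T$ such springs, since each was picked at least once. The sets $V_J$ cost $O(h)$ per flag to maintain.

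The expected sum of all flag probabilities equals the expected number of flags, which is at most $(2\Lambda+1)p$. By Lemma 7, the expected time spent before the first inaccurate step is thus at most a fixed quantity
$$\widehat O(np+nT)=\widehat O(np+n^{3/2}\sqrt K).$$
We abandon any phase that exceeds ten times this bound. An attempt then fails with probability at most $\frac18+\frac19+\frac1{10}+\frac1{10}<\frac12$.

Starting from $w=0$ with error bound $\kappa_1/2$, we repeat each phase with fresh randomness until it is accepted. After $O(\log K)$ accepted phases the target accuracy is reached. □

The earlier first-order bounds, ignoring logarithms, compare as follows.

(a) Greedy coordinate descent with locality sensitive hashing [9] targets $K$ steps of cost $np^\rho$, after preprocessing of cost $np^{1+\rho}$. The exponent $\rho$ tends to one as the required accuracy improves.

(b) Accelerated randomized coordinate descent [10] has the term $np\sqrt{\kappa_1\|w^*\|_2^2/\epsilon}$. For an $s$-sparse solution with $R=\|w^*\|_1$, this exceeds our second term by a factor of at least $p/\sqrt{ns}$.

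(c) Accelerated variance reduction over the samples [2] costs $np+p\sqrt{nK'}$, where $K'\ge K$ is defined by the smoothness of individual samples. Its second term exceeds ours by a factor of at least $p/n$.

## 6 Non-Smooth Objectives

We first consider $\ell_1$-regularized problems, such as the Lasso and sparse logistic regression.

**Corollary 9.** Let $\mathcal L(w)=\phi(Xw)$ satisfy A1, and let $\lambda\ge0$. Suppose $\mathcal L(w)+\lambda\|w\|_1$ has a minimizer over $\mathbb R^p$ with $\ell_1$ norm at most $R$. Then an $\epsilon$-optimal point can be found in expected time $\widehat O(np+n^{3/2}R\sqrt{\kappa_1/\epsilon})$.

*Proof.* Minimize $\mathcal L(w^+-w^-)+\lambda\mathbf 1^\top(w^++w^-)$ over $w^+,w^-\ge0$. This is an instance of (1) with $n+1$ rows and $2p$ columns. It has the same $\kappa_1$, $R$ and optimal value. The original objective at $w^+-w^-$ is no larger than the new objective at $(w^+,w^-)$. □

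With unit-norm columns and the squared or logistic loss, $\kappa_1=O(1)$. An $s$-sparse solution with entries at most $B$ is then approximated in time $\widehat O(np+n^{3/2}sB/\sqrt\epsilon)$, for every design.

Theorem 8 uses no Euclidean structure of $\phi$, so it also applies to a maximum of linear functions after smoothing [16].

**Corollary 10.** Let $G\in[-1,1]^{n\times p}$ and $0<\epsilon\le1$. In expected time $\widehat O(np+n^{3/2}/\epsilon)$ one can find probability vectors $\hat w$ and $\hat r$ with
$$\max_i(G\hat w)_i-\min_j(G^\top\hat r)_j\le\epsilon.$$

*Proof.* Let $\mu=\epsilon/(2\ln n+1)$ and
$$\mathcal L(w)=\mu\ln\sum_ie^{(Gw)_i/\mu}+\frac{(\mathbf 1^\top w-1)^2}{2\mu}.$$
This has the form (1) with $n+1$ rows. The entries of its Hessian are at most $2/\mu$ in absolute value, so $\kappa_1=2/\mu$. A minimizer over the orthant exists by coercivity. If $w_j^*>0$, then $0=\nabla_j\mathcal L(w^*)\ge-1+(\|w^*\|_1-1)/\mu$, so we may take $R=2$. No column is deleted, since $\nabla\mathcal L(0)\le0$.

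Apply Theorem 8 with accuracy $\epsilon/2$, so that $K=O(\log(2n)/\epsilon^2)$. Write the output as $w=\alpha\hat w$, with $\alpha\ge0$ and $\hat w$ a probability vector. Then
$$\mathcal L(w)\ge\max_i(G\hat w)_i-|\alpha-1|+\frac{(\alpha-1)^2}{2\mu}\ge\max_i(G\hat w)_i-\frac\mu2.$$
Each tangent plane of the first term of $\mathcal L$ is at most $\langle r,Gu\rangle+\mu\ln n$, where $r$ is the softmax vector at the point of tangency. Each tangent plane of the second term is at most zero at $u=e_j$. Let $\hat r$ be the average of the softmax vectors, which is read off from the returned plane. Then $\mathcal M(e_j)\le(G^\top\hat r)_j+\mu\ln n$. Combining this with $\mathcal L(w)\le\mathcal M(e_j)+\epsilon/2$ proves the claim. □

For $n\le p$, the earlier running times for games are, up to lower-order factors:

- $p/\epsilon^2$ by sampling [11];
- $np+p\sqrt n/\epsilon$ by variance reduction [7];
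- $np+p(n/\epsilon)^{2/3}+n/\epsilon^2$ by ball acceleration [6];
- $\epsilon^{-2/3}$ matrix-vector products, each of cost $np$ [14];
- $np+n^{5/2}$ by interior point methods [4], and $p^\omega$ by general linear programming [19].

For example, when $p=n^{5/4}$ and $\epsilon=n^{-3/4}$, each of these is at least $n^{5/2}$. Corollary 10 gives $n^{9/4+o(1)}$, which is almost linear in the input size.

## References

[1] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.*, 66(4):671–687, 2003.

[2] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*, 18, 2018.

[3] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1(4):301–358, 1980.

[4] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, and D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. In *STOC*, 2021.

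[5] J. van den Brand, Y. T. Lee, A. Sidford, and Z. Song. Solving tall dense linear programs in nearly linear time. In *STOC*, 2020.

[6] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. In *SODA*, 2024.

[7] Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Variance reduction for matrix games. In *NeurIPS*, 2019.

[8] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42(2):488–499, 1995.

[9] I. S. Dhillon, P. Ravikumar, and A. Tewari. Nearest neighbor based greedy coordinate descent. In *NIPS*, 2011.

[10] O. Fercoq and P. Richtárik. Accelerated, parallel, and proximal coordinate descent. *SIAM J. Optim.*, 25(4):1997–2023, 2015.

[11] M. D. Grigoriadis and L. G. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Oper. Res. Lett.*, 18(2):53–58, 1995.

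[12] D. Haussler and E. Welzl. $\epsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 2:127–151, 1987.

[13] S. P. Karimireddy, A. Koloskova, S. U. Stich, and M. Jaggi. Efficient greedy coordinate descent for composite problems. In *AISTATS*, 2019.

[14] I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

[15] H. Lu, R. M. Freund, and V. Mirrokni. Accelerating greedy coordinate descent methods. In *ICML*, 2018.

[16] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Prog.*, 103:127–152, 2005.

[17] J. Nutini, M. Schmidt, I. H. Laradji, M. Friedlander, and H. Koepke. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. In *ICML*, 2015.

[18] A. Rubinstein. Hardness of approximate nearest neighbor search. In *STOC*, 2018.

[19] Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.

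# Supplementary Material

The process of Sections 2 and 3 makes finitely many choices from finite sets, so all of its random variables are integrable.

## 7 Proof of Lemma 1

**(a)** The vector $A_tw^t$ is the sum of $A_0w^0$, the vectors $a\bar z$ of steps $1,\dots,t$, and the corrections $aNd_ke_j$. The changes $d_k$ made to one spring add up to its current or final value, which is nonnegative. So $w^t\ge0$, and hence $v^{t+1}\ge0$. The inequality follows from (5) with $u=w^*$, since $\mathcal M_t(w^*)\le\mathcal L^*$ and $A_0(\mathcal L(w^0)-\mathcal L^*)\le H$.

**(b)** Write $v=v^t$ and $\delta=-a\nabla\mathcal L(v)=\theta^t-\theta^{t-1}$. Both are determined before the slot is picked. Since $A_{t-1}(w^{t-1}-v)=a(v-\bar z)$, convexity gives
$$A_t\mathcal L(v)-A_{t-1}\mathcal L(w^{t-1})-a\big[\mathcal L(v)-\langle\nabla\mathcal L(v),v\rangle\big]\le-\langle\delta,\bar z\rangle.$$
So an empty slot gives $\Phi_t-\Phi_{t-1}\le-\langle\delta,\bar z\rangle$.

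Suppose instead that the slot holds a spring with column $j$ and old value $z$, and write $d=d_t$. By (2) and (4),
$$A_t\mathcal L(w^t)\le A_t\mathcal L(v)-N\delta_jd+\frac{d^2}{4c}.$$
The last two terms of $\Phi$ change by $(2zd+d^2)/(2c)+d^2/(4c)$. The update rule gives $(z+d)(d-cN\delta_j)=0$. Therefore
$$\Phi_t-\Phi_{t-1}\le-\langle\delta,\bar z\rangle-N\delta_jd+\frac{d(z+d)}c=-\langle\delta,\bar z\rangle+N\delta_jz.$$
These upper bounds average to zero over the $N$ slots. Creating or removing a spring does not change $\Phi$.

**(c)** Consider one spring $(j,W)$, with its window cut off at $\tau$. In each step, the change in its value has conditional mean $\max\{cN\delta_j,-z\}/N\ge c\delta_j$. Let $Q$ be the sum of these changes minus their conditional means, and let $z$ be the last value. Then $c\,\Delta_W\theta_j\le z-Q$, so
$$c^2(\Delta_W\theta_j)_+^2\le2z^2+2Q^2.$$
Martingale increments are orthogonal, so $\mathbb EQ^2$ is at most the expected sum of the squared changes of this spring. Summing over springs and using (b),
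$$c^2\,\mathbb E\,\mathcal E_\tau\le2\,\mathbb E\Big[\sum z^2+\sum_{t\le\tau}d_t^2\Big]\le8c\,\mathbb E[\Phi_\tau-\Gamma_\tau]\le8c\,\mathbb E[-\Gamma_\tau].$$

**(d)** Let $\beta=\max_j(\delta_j)_+$ and $Y=\Phi_t+H+\langle\theta^t,w^*\rangle$. By (b) and the hypotheses, the mean of $Y$ over the choice of slot is at most $18H+\beta$. By (a), $Y\ge A_0(\mathcal L(w^t)-\mathcal L^*)\ge0$. With probability at least $1/2$ the slot is empty, and then $w^t=v$. Hence
$$A_0(\mathcal L(v)-\mathcal L^*)\le2(18H+\beta).$$
Since $\nabla\mathcal L(w^*)\ge0$, inequalities (3) and (4) give
$$\beta^2\le2\kappa_1a^2(\mathcal L(v)-\mathcal L^*)\le\frac{18H+\beta}{32H},$$
which forces $\beta\le1$. It follows that $\mathcal L(v)-\mathcal L^*\le38\epsilon\le19\kappa_1$. By (3) again, $\nabla_j\mathcal L(v)\le2\kappa_1+\sqrt{38}\,\kappa_1\le9\kappa_1$. Thus $\delta_j\ge-9\kappa_1a=-576HK/T$. □

## 8 Proof of Lemma 4

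For $\Theta,g\in\mathbb R^n$, let
$$\mathcal A(\Theta,g)=\big\{j\in V:\ |\langle x_j,g\rangle|\ge1+(M_j^\circ-\langle x_j,\Theta\rangle)_+\big\}.$$
Membership of $j$ is determined by four affine inequalities in $(\Theta,g)\in\mathbb R^{2n}$. A family of $k$ closed halfspaces in $\mathbb R^d$ has at most $\sum_{i\le d}\binom ki\le(k+1)^d$ membership patterns. So there are at most $(4p+1)^{2n}$ such sets.

Let $\nu$ be the uniform measure on $V$, and $\hat\nu$ the empirical measure of the sample. If $\nu(\mathcal A)\ge1/b$, the Chernoff bound gives $\Pr[\hat\nu(\mathcal A)<\nu(\mathcal A)/2]\le e^{-m/(8b)}$. By the choice of $m$, with probability at least $1-1/b$,
$$\nu(\mathcal A(\Theta,g))\le2\hat\nu(\mathcal A(\Theta,g))+1/b\qquad\text{for all }\Theta,g.\tag{8}$$

Assume (8), and fix $\Theta$ and a list $(g_k)$. Take
$$g=\zeta^{-1/2}\sum_k\gamma_kg_k,$$
where the $\gamma_k$ are standard normal, $\zeta$ is uniform on $(0,1)$, and all are independent. Let $\eta_j$ be the ratio in the definition of $\xi_j$, so that $\xi_j=\min\{1,\eta_j\}$. For a standard normal $\gamma$,
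$$\Pr[j\in\mathcal A(\Theta,g)]=\Pr[\zeta\le\eta_j\gamma^2]=\mathbb E\min\{1,\eta_j\gamma^2\}.$$
This is at most $\xi_j$ by Jensen's inequality. It is at least $\xi_j/4$, because $\Pr[|\gamma|\ge1]\ge1/4$. Taking the expectation of (8) over $g$ proves the lemma. □

## 9 Proof of Lemma 5

Let $\psi(y)=y-M$ for $y\ge M$, and $\psi(y)=-\ln(1+M-y)$ for $y\le M$. Then $\psi'=1/\sigma\in(0,1]$ and $\ln\sigma=(-\psi)_+$. Write $\psi^t=\psi(y^t)$, and let
$$S=\sum_{W\subseteq(t_0,t_1]}(\Delta_Wy)_+^2.$$
The hypotheses give $\psi^{t_0}-\psi^t\le2\ell$ for $t_0\le t\le t_1$. Also $(\Delta_W\psi)_+\le(\Delta_Wy)_+$.

*Counting decreases.* Fix a window length and $\delta\in(0,1]$. Let $k_\delta$ be the number of windows of this length inside $(t_0,t_1]$ on which $\psi$ falls by at least $\delta$. Consider the gap from $t_0$ to the first of these windows, and the gaps between consecutive ones. The gaps split into at most $2\ell k_\delta$ disjoint windows. By Cauchy–Schwarz, the total change of $\psi$ over them is at most $\sqrt{2\ell k_\delta S}$. Hence
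$$k_\delta\,\delta\le2\ell+\sqrt{2\ell k_\delta S},\qquad\text{so}\qquad k_\delta\,\delta^2\le4\ell\delta+2\ell S.$$
We use this bound for $\delta\ge2^{-\ell}$, and the bound $k_\delta\le2^\ell$ otherwise. The windows of this length inside $(t_0,t_1]$ then satisfy
$$\sum_W\min\{1,(-\Delta_W\psi)_+^2\}=\int_0^12\delta\,k_\delta\,d\delta\le1+8\ell+4\ell^2S.$$
There are at most $\ell$ lengths. Increases contribute at most $S$. At most $\ell$ windows end in $(t_0,t_1]$ without being contained in it. Altogether,
$$\sum_{W\text{ ending in }(t_0,t_1]}\min\{1,(\Delta_W\psi)^2\}=O(\ell^3)(1+S).\tag{9}$$

*Passing to intervals.* We claim that the term of $J$ in the lemma is at most
$$(2\ell+1)^2\sum_{W\text{ ending in }J}\min\{1,(\Delta_W\psi)^2\}.$$
This is clear if some window ending in $J$ has $|\Delta_W\psi|\ge1/(2\ell+1)$.

Otherwise, consider a window $W$ ending at $t\in J$. The interval $(t_J,t]$ splits into at most $2\ell$ windows ending in $J$. So $\psi$ is within 1 of $\psi^{t_J}$ at both endpoints of $W$. Between the two endpoint values of $y$ we therefore have $\sigma\le3\sigma(y^{t_J})$. This gives $|\Delta_Wy|\le3\sigma(y^{t_J})\,|\Delta_W\psi|$, and the claim follows.

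Summing over $J$ and using (9) completes the proof. □

## 10 Proof of Lemma 6

Fix a class $i$, let $P=p/2^i$, and ignore all steps after $\tau$. For a block $J$, let $U_J$ be the set of columns with a class-$i$ flag in $J$. Let $F_g$ be the sum of $|U_J|$ over the blocks of height $g$. Then $F_0$ is the number of class-$i$ flags, and $F_h\le P$. By induction on the height, it suffices to prove
$$\mathbb EF_{g-1}\le C_1\ell^7(\mathbb EF_g+P)\qquad(1\le g\le h).\tag{10}$$

Let $I$ have height $g$. The sets $V_J$ of its children partition $U_I$. Summing over children, and writing $J<J'$ when $J$ precedes $J'$,
$$\sum_{J'}|U_{J'}|=|U_I|+\sum_{J<J'}|V_J\cap U_{J'}|.\tag{11}$$
Only children $J$ that end at a step $t_0<\tau$ and have $V_J\neq\emptyset$ contribute to the last sum. Fix such a child, and condition on the history just before its sentinels are drawn.

Let $M_j^\circ$ be the record of column $j$ at that moment, and let $\sigma_j^\circ(y)=1+(M_j^\circ-y)_+$. For a later sibling $J'=(t',t'']$, define
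$$\eta_j(J')=\sum_{W\text{ ending in }J'\cap(0,\tau]}\frac{(\Delta_W\theta_j)^2}{\sigma_j^\circ(\theta_j^{t'})^2},\qquad\xi_j(J')=\min\{1,\eta_j(J')\},$$
with both equal to zero if $t'\ge\tau$.

*Step 1: from flags to oscillation.* Fix $j\in V_J$. Let $Y$ be the sum of the flag probabilities of $j$ over the steps of $J'\cap(0,\tau]$, up to and including its first flag there, if any. The probability that $j$ is flagged in $J'$ equals $\mathbb EY$.

Until this flag, $\sigma_j$ keeps its value from the end of step $t'$. Records never decrease, so Lemma 2 gives $\sigma_j^\circ(\theta_j^{t'})\le\frac32\sigma_j$. Hence $Y\le36\ell^2\eta_j(J')$ by (7).

Let $Y_t$ be the partial sums of $Y$. The process that equals $e^{Y_t}$ until the flag, and zero from then on, is a supermartingale, because $e^x(1-x)\le1$. Each term of $Y$ is at most 1, so the maximal inequality gives $\Pr[Y>x]\le e^{1-x}$. Thus $\mathbb E(Y-1-\ln b)_+\le1/b$. Since $1+\ln b\le36\ell^2$, we obtain
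$$\Pr[j\in U_{J'}]\le\frac1b+36\ell^2\,\mathbb E\,\xi_j(J').\tag{12}$$

*Step 2: from all columns to the sentinels.* Apply Lemma 4 to $V_J$ and its sentinels $j_1,\dots,j_m$. Its conclusion holds for all points and lists at once. For each $J'$ we may therefore take $\Theta=\Theta^{t'}$, and the list of vectors $\Delta_W\Theta$ over the windows ending in $J'\cap(0,\tau]$. There are at most $b$ siblings. So, outside an event of probability at most $1/b$,
$$\frac1{|V_J|}\sum_{J'>J}\sum_{j\in V_J}\xi_j(J')\le4+\frac8m\sum_{k=1}^m\sum_{J'>J}\xi_{j_k}(J').\tag{13}$$
The left side never exceeds $b$, so the exceptional event adds at most 1 to its expectation.

*Step 3: from the sentinels to their springs.* Apply Lemma 5 to the sequence $\theta^t_{j_k}$ with $M=M_{j_k}^\circ$, taking $t_1$ to be the earlier of $\tau$ and the end of $I$. Its hypotheses hold by Lemma 2, Lemma 3 and (6). The sentinel has a spring on every window inside $(t_0,t_1]$. Let $\mathcal E(J)$ be the part of $\mathcal E_\tau$ due to the sentinels of $(i,J)$. Then
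$$\frac1m\sum_{k=1}^m\sum_{J'>J}\xi_{j_k}(J')\le C_2\ell^5\Big(1+\frac{\mathcal E(J)}m\Big).\tag{14}$$

We combine (12), (13) and (14), use $|V_J|\le P$, and remove the conditioning. This gives
$$\mathbb E\sum_{J'>J}|V_J\cap U_{J'}|\le O(\ell^7)\ \mathbb E\Big[|V_J|+\frac{P\,\mathcal E(J)}m\Big].$$
Now sum over all blocks $J$ of height $g-1$. We have $\sum_J|V_J|=F_g$, and $\mathbb E\sum_J\mathcal E(J)\le\mathbb E\,\mathcal E_\tau\le m$ by Lemma 3. With (11) this proves (10), for a constant $C_1$ that does not depend on $C_0$ or $\Lambda$. □

## 11 Proof of Lemma 7

The tree has $O(p)$ nodes, each with $q$ vectors. This gives the construction time, and a change of one scale costs $O(nq\ell)$.

*The law of the flags.* Consider an accurate step, and a node $u$ at which walks start. Then $\rho(u)\le1/3$. Each move of a walk has probability at least $1-1/(2\ell)$ times the ratio $\rho(\text{child})/\rho(\text{parent})$. Over at most $\ell$ moves, this gives
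$$\pi_j\ge\frac{\rho_j}{2\rho(u)}\ge\rho_j.$$
Since $\rho_j\le1/3$ and $-\ln(1-\rho_j)\le2\rho_j$, neither truncation in the last case of Algorithm 2 takes effect. By Poisson splitting, the numbers of successful walks at the leaves below $u$ are independent Poisson variables with means $-\ln(1-\rho_j)$. So these leaves are flagged independently with probabilities $\rho_j$. Leaves reached by the recursion are treated exactly, and a node with $\hat\rho(u)=0$ has $\rho(u)=0$.

*The time.* A node at which we recurse has $\rho(u)\ge1/5$, and so $\sum_{j\text{ below }u}\min\{1,\rho_j\}\ge1/5$. At each depth there are at most $5\sum_j\min\{1,\rho_j\}$ such nodes. Every visited node costs $n\ell^{O(1)}$ in expectation, including its walks, and every flag costs $n\ell^{O(1)}$.

*The coupling.* We use the following bound of Achlioptas [1]. For a fixed vector $\alpha$, independent random signs $\varepsilon_{kj}$, and $0<\delta<1$,
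$$\Pr\Big[\Big|\frac1q\sum_{k\le q}\Big(\sum_j\varepsilon_{kj}\alpha_j\Big)^2-\|\alpha\|_2^2\Big|>\delta\|\alpha\|_2^2\Big]\le2e^{-q\delta^2/12}.$$
Generate the phase of Section 3 independently of the signs. It determines $O(pT)$ vectors $(\Delta_W\theta_j/\sigma_j)_{j\text{ below }u}$, one for each node and window. Take $\delta=1/(4\ell)$, and $q$ a sufficiently large multiple of $\ell^3$. By (6) and a union bound, all steps of this phase are accurate with probability at least $9/10$.

In an accurate step, the law of the output of Algorithm 2 does not depend on the signs. We may therefore draw its internal randomness conditionally on its output being the flag set already generated. This produces a correctly distributed run, which agrees with the generated phase until the first inaccurate step. □
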